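# The worst-case length of neurodynamic trajectories for subproblems of pseudoconvex semivectorial bilevel optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thang, Hoang and Dung compute lower bounds for a pseudoconvex semivectorial bilevel problem with a neural network that accepts quasiconvex constraints and starts at a feasible point. This article determines how far that network may have to travel when its start is infeasible. Suppose that the feasible set contains a ball of radius $\rho$ whose centre is at distance $R>\rho$ from the start. With at least two variables and two constraints, the worst-case length of the path outside the feasible set is exactly $(R^2-\rho^2)/(2\rho)$. For convex constraints it is known to be $O(R)$ in fixed dimension. Without such a ball, the length can be infinite for an open set of starts, already for two $C^\infty$ pseudoconvex constraints in the plane. The length is finite whenever the constraints are consistent and no active or violated constraint has a vanishing gradient.

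## 1. Introduction

Optimization over an efficient set goes back to Philip [14], and its bilevel form to Bonnel and Morgan [3]. Thang, Hoang and Dung [15] treat a version with pseudoconvex objectives by branch-and-bound in outcome space. Their subproblems are solved by the neurodynamic model of Liu, Wang and Qin [9], which adds up the constraint violations and follows the gradient of the sum. They choose this model because it takes quasiconvex constraints as they are, without a convex reformulation.

The convergence result they rely on [15, Theorem 2.8] requires a feasible initial state and gives no bound on the cost. Their algorithm, however, does not know in advance whether a subproblem is feasible. For convex constraints, related networks can be started outside the feasible set [2]. It is therefore natural to ask for the same extension here, together with a cost bound. We measure cost by the length of the trajectory. Length is unchanged when the network is accelerated by a scalar gain, and it is an established measure of complexity for continuous-time computation [4].

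Two groups of results on length are relevant.

The first concerns a single quasiconvex function. Its gradient curves have length at most a dimensional constant times their diameter, as shown by Manselli and Pucci [10] and in the theory of self-contracted curves [6, 7]. See [8] for further bounds, including separable sums. This covers one quasiconvex constraint, or any number of convex ones. It does not cover a general sum of quasiconvex functions.

The second concerns curves that never move away from any point of a ball. These obey the classical bound $(R^2-\rho^2)/(2\rho)$, familiar from sweeping processes [11]. Its extremal curves are driven by a convex set that moves in time, whereas the network descends one fixed potential.

We prove three results for continuously differentiable quasiconvex constraints.

* The classical bound is the exact worst case of the network, already for two smooth pseudoconvex constraints in the plane (Theorem 5.3).
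* A sum of two smooth pseudoconvex functions on the plane, with a common minimizer, can have an open set of convergent gradient curves of infinite length (Theorem 5.4).
* If the constraints are consistent and their gradients do not vanish where they are active or violated, the length is finite without Slater's condition (Theorem 5.2). Consistency cannot be dropped (Example 6.2).

To our knowledge these results are new. The two lower bounds use only increasing rescalings of convex functions. Their proof borrows the ideas of iterated lamination [12] and of chattering controls [1]. The difficulty is that the control is not free: it is determined by two functions of one variable, and the trajectory revisits the same values many times.

Section 2 recalls the model. Section 3 reduces it to a scalar equation in outcome space, and Section 4 presents the lamination scheme. The theorems are proved in Section 5. Examples and conclusions occupy the last two sections.

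## 2. Preliminaries

### 2.1. Notations and definitions

We write $B(x,R)$ for a closed Euclidean ball and $s^+=\max\{0,s\}$. Smooth means $C^\infty$. We fix a smooth convex function $\zeta$ with $\zeta=0$ on $(-\infty,0]$ and $\zeta'>0$ on $(0,\infty)$.

**Definition 2.1** (see [5]). A $C^1$ function $s:\mathbb R^n\to\mathbb R$ is *quasiconvex* if its sublevel sets are convex. It is *pseudoconvex* if $\langle\nabla s(x),y-x\rangle\ge0$ implies $s(y)\ge s(x)$.

A quasiconvex function satisfies
$$s(y)\le s(x)\ \Longrightarrow\ \langle\nabla s(x),y-x\rangle\le0. \tag{1}$$
Pseudoconvex functions are quasiconvex, and a quasiconvex function without critical points is pseudoconvex [5]. If $a$ is smooth and convex and $g'>0$, then $g\circ a$ is pseudoconvex.

**Theorem 2.2** (Daniilidis, David, Durand-Cartagena and Lemenant, 2015 [6]). *There is a constant $C_n$ with the following property. If a sequence in $\mathbb R^n$ satisfies $\|x^j-x^k\|\le\|x^i-x^k\|$ whenever $i\le j\le k$, then*
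$$\sum_j\|x^{j+1}-x^j\|\le C_n\operatorname{diam}\{x^j\}.$$

Such a sequence is called *self-contracted*. The statement is the length bound of [6] applied to a piecewise constant curve.

### 2.2. Problem formulation

The problem studied in [15] is
$$\min\{h(x,y)\mid g(x,y)\le0,\ y\ge0,\ x\in X_{WE}\}, \tag{BP}$$
where $X_{WE}$ is the weakly efficient set of a pseudoconvex vector function $f$ on a compact convex set $X$. Lower bounds for (BP) come from the subproblems
$$\min\{h(x,y)\mid g(x,y)\le0,\ y\ge0,\ x\in X,\ f(x)\le z\}. \tag{MP(z)}$$

From now on $x\in\mathbb R^n$ stands for all variables of such a subproblem. We write its feasible set and its penalty function as
$$D=\{x\mid s_i(x)\le0,\ i=1,\dots,m\},\qquad S=\sum_{i=1}^m s_i^+ .$$
Assumption (A1) below holds throughout, and (A2) is imposed only where stated.

**(A1)** Each $s_i$ is $C^1$ and quasiconvex on $\mathbb R^n$.

**(A2)** $\nabla s_i(x)\ne0$ whenever $s_i(x)\ge0$.

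Condition (A2) concerns each constraint separately and does not imply that $D$ has an interior point. It holds for $f_i-z_i$ if $f_i$ is pseudoconvex on $\mathbb R^n$ and $z_i>\inf f_i$.

### 2.3. The neurodynamic model

Let $\Psi(\xi)$ be $\{0\}$, $[0,1]$ or $\{1\}$ according as $\xi<0$, $\xi=0$ or $\xi>0$. The model used in [15] is
$$\dot x\in-\prod_{i=1}^m\big(1-\Psi(s_i(x))\big)\,\partial h(x)-\sum_{i=1}^m\Psi(s_i(x))\nabla s_i(x).$$
The first term vanishes outside $D$.

**Definition 2.3.** A *penalty arc* is a locally absolutely continuous curve $x:[0,T)\to\mathbb R^n\setminus D$, with $T\le\infty$, such that for almost every $t$
$$\dot x=-\sum_i\lambda_i\nabla s_i(x),\qquad\lambda_i\in\Psi(s_i(x)). \tag{2}$$
Its length is $\int_0^T\|\dot x\|\,dt$.

Along the long arcs constructed below, the constraints are smooth and none of them equals zero. There (2) is a smooth differential equation, so its solutions are unique.

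**Lemma 2.4.** *Along a penalty arc, for almost every $t$,*

(i) $\frac{d}{dt}S(x)=-\|\dot x\|^2$;

(ii) $\langle\dot x,y-x\rangle\ge0$ *for all* $y\in D$.

*In particular, $\|x(t)-y\|$ is nonincreasing for each $y\in D$.*

*Proof.* The derivative of $s_i(x(t))$ vanishes almost everywhere on the set where $s_i(x(t))=0$. Hence $\frac d{dt}s_i^+(x)=\lambda_i\langle\nabla s_i(x),\dot x\rangle$ almost everywhere, and summing gives (i). If $\lambda_i>0$, then $s_i(x)\ge0\ge s_i(y)$, so (ii) follows from (1). ∎

## 3. The equivalent equation in outcome space

Let $a:\mathbb R^2\to\mathbb R$ be smooth, and put
$$a_1(x)=a(x_1,x_2),\qquad a_2(x)=a(x_1,-x_2).$$
Assume that $\partial_1a>0$ and $\partial_2a>0$ on a segment $\Gamma=[r_-,r_+]\times\{0\}$. For positive smooth functions $W_1,W_2$, consider
$$\dot x=-W_1(a_1)\nabla a_1-W_2(a_2)\nabla a_2. \tag{3}$$
This is (2) for two violated constraints $s_i=g_i\circ a_i$ with $g_i'=W_i$.

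When $W_1=W_2$, the segment $\Gamma$ is a trajectory. A fine zigzag along $\Gamma$ that used only the two directions $-\nabla a_1$ and $-\nabla a_2$ would have length close to
$$\Lambda=\int_{r_-}^{r_+}\frac{\|\nabla a(r,0)\|}{\partial_1a(r,0)}\,dr .$$
Our aim is to realize this length by a solution of (3).

Introduce the outcome coordinates
$$u=-\frac{a_1+a_2}{2},\qquad v=\frac{a_2-a_1}{2},$$
so that $u+v=-a_1$ and $u-v=-a_2$. On $\Gamma$ we have $du=-\partial_1a\,dx_1$ and $dv=-\partial_2a\,dx_2$. Thus $(u,v)$ is a coordinate system near $\Gamma$. It maps $\Gamma$ onto $I\times\{0\}$, where $I=[-a(r_+,0),-a(r_-,0)]$. Let $\Phi$ be its inverse, and put $w_i(\xi)=W_i(-\xi)$.

With $G_{ij}=\langle\nabla a_i,\nabla a_j\rangle$, define
$$b_i=\frac{G_{ii}+G_{12}}2,\qquad k_i=\frac{G_{ii}-G_{12}}{G_{ii}+G_{12}} .$$
On $I\times\{0\}$,
$$b_1=b_2=(\partial_1a)^2,\qquad k_1=k_2=k(u):=(\partial_2a/\partial_1a)^2 .$$
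Extend $b_i$ and $k_i$ from a neighbourhood of $I\times\{0\}$ to bounded positive smooth functions on $\mathbb R^2$. We study the scalar equation
$$v'=F_w(u,v):=\frac{w_1(u+v)\,b_1k_1-w_2(u-v)\,b_2k_2}{w_1(u+v)\,b_1+w_2(u-v)\,b_2}. \tag{OE}$$
Note that $-k_2\le F_w\le k_1$ for every $w$, and that $F_w$ increases with $w_1$.

**Proposition 3.1.** *For every $\varepsilon>0$ there is $\eta>0$, independent of $w$, with the following property. Suppose that $v$ solves (OE) on $I$, with $|v|\le\eta$ and $\int_I|v'|\ge\int_Ik-\eta$. Then $u\mapsto\Phi(u,v(u))$ is a reparametrized solution of (3) of length greater than $\Lambda-\varepsilon$.*

*Proof.* Near $\Gamma$, equation (3) reads
$$\dot u=w_1b_1+w_2b_2>0,\qquad\dot v=w_1b_1k_1-w_2b_2k_2 .$$
This gives (OE).

Evaluate the derivatives of $a$ at $\Phi(u,0)$. Since $v'$ is bounded independently of $w$, the speed of the curve with respect to $u$ is
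$$\sqrt{(\partial_1a)^{-2}+v'^2(\partial_2a)^{-2}}+O(\eta)\ \ge\ \frac{1+|v'|}{\|\nabla a\|}-O(\eta),$$
by the Cauchy–Schwarz inequality. We have $|v'|\le k+O(\eta)$, so the hypothesis gives $\int_I\big|k-|v'|\big|=O(\eta)$. The length is therefore at least
$$\int_I\frac{1+k}{\|\nabla a\|}\,du-O(\eta)=\Lambda-O(\eta).\qquad∎$$

## 4. The lamination scheme

Making $w_1$ very large on an interval creates a *wall*, which solutions cross with slope almost $k_1$. We place walls alternately in $w_1$ and $w_2$. Each family is much coarser and much stronger than the preceding one, so it overrides the earlier families on its walls and leaves them intact in between.

### 4.1. Attainable pairs

Fix an open interval $J$ whose closure lies in the interior of $I$. A *weight* is a pair $w=(w_1,w_2)$ of positive smooth functions such that each $w_i-1$ has compact support in $J$.

**Definition 4.1.** Let $A$ and $V$ be smooth functions near $I\times\{0\}$. The pair $(A,V)$ is *attainable* if there is $\beta>0$ with the following property. For every tolerance $\eta>0$ there is a weight such that every solution of (OE) with $|v|\le\beta$ on an interval $[p,q]\subset I$ satisfies
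$$\Big|v(q)-v(p)-\int_p^qA(u,v)\,du\Big|\le\eta,\qquad\int_p^q|v'|\,du\ge\int_p^qV(u,v)\,du-\eta. \tag{4}$$

Thus $A$ is an averaged slope, and $V$ is a lower bound for the density of variation. The pair $(F_w,0)$ is attainable for every weight $w$.

**Lemma 4.2.** *Let $(A,V)$ be attainable, with $|A|<1/2$ on $I\times\{0\}$. Let $\theta:\mathbb R\to[0,1)$ be smooth with compact support in $J$. For either choice of sign, there is an attainable pair $(\tilde A,\tilde V)$ such that*
$$\tilde A=\pm\theta k+(1-\theta)A,\qquad\tilde V=\theta k+(1-\theta)V\qquad\text{on }I\times\{0\}.$$

*Proof.* The substitution $v\mapsto-v$ exchanges the two indices, so it suffices to treat the plus sign. Decrease $\beta$ so that $|A|\le1/2$ on $\Sigma=I\times[-\beta,\beta]$.

*Step 1: the new pair.* Put
$$\sigma(u)=\frac{\theta(1+k)}{\theta(1+k)+(1-\theta)(1+A(u,0))},$$
extended by zero outside $J$. Then $0\le\sigma<1$. On $\Sigma$, with $\sigma$ evaluated at $u+v$, define
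$$\Theta=\frac{\sigma/(1+k_1)}{\sigma/(1+k_1)+(1-\sigma)/(1+A)},$$
$$\tilde A=\Theta k_1+(1-\Theta)A,\qquad\tilde V=\Theta k_1+(1-\Theta)V.$$
Since $\Theta(u,0)=\theta(u)$, this pair has the required values on $I\times\{0\}$.

*Step 2: the new weight.* Let $\delta>0$ be small, and choose a weight $w$ that satisfies (4) with tolerance $\delta^2$. The constants in the $O(\cdot)$ terms below depend on neither $\delta$ nor $w$. For integers $j$ put
$$\xi_j=j\delta,\qquad\xi_j'=\xi_j+\sigma(\xi_j)\delta .$$
Let $\tilde w_2=w_2$. Choose a smooth $\tilde w_1\ge w_1$ that equals $w_1$ outside the walls $(\xi_j,\xi_j')$ and is so large inside them that, on $\Sigma$,
$$F_{\tilde w}\ge k_1-\delta\quad\text{whenever}\quad\xi_j+\delta^2\le u+v\le\xi_j'-\delta^2. \tag{5}$$
For small $\delta$, the nonempty walls lie in a compact subset of $J$. Hence $\tilde w$ is a weight.

*Step 3: solutions do not linger at a wall.* Let $v$ solve $v'=F_{\tilde w}$ on $[p,q]\subset I$ with $|v|\le\beta/2$, and put $\xi(u)=u+v(u)$. We claim that
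$$\xi(u_2)-\xi(u_1)\ge\tfrac12(u_2-u_1)-\delta^2\qquad\text{if }0\le u_2-u_1\le3\delta. \tag{6}$$
Let $z$ solve $z'=F_w$ with $z(u_1)=v(u_1)$. Slopes are uniformly bounded, so $|z|\le\beta$ on $[u_1,u_2]$ when $\delta$ is small. By (4),
$$z(u_2)-z(u_1)\ge-\tfrac12(u_2-u_1)-\delta^2.$$
Since $F_{\tilde w}\ge F_w$, the comparison theorem for scalar equations gives $v(u_2)\ge z(u_2)$. This proves (6).

*Step 4: one period.* For each level $\xi_j\ge\xi(p)$ that $\xi$ reaches, let $\tau_j$ be the first point of $[p,q]$ where it does so. By (6), these points divide $[p,q]$ into intervals of length at most $3\delta$. There are $O(1/\delta)$ of them.

Consider a complete interval $[\tau_j,\tau_{j+1}]$, and let $\tau'$ be its first point with $\xi\ge\xi_j'-\delta^2$. Then $\xi(\tau')=\xi_j'+O(\delta^2)$. Inequality (6) has two consequences.

* If $\tau_j+4\delta^2\le u<\tau'$, then (5) applies.
* If $\tau'+4\delta^2\le u\le\tau_{j+1}$, then $\xi_j'\le\xi(u)\le\xi_{j+1}$. On this interval $v$ solves the old equation, so (4) applies.

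Either range may be empty. The remaining points have total length at most $8\delta^2$.

Freeze $k_1,A,V,\sigma,\Theta$ at the point $(\tau_j,v(\tau_j))$, and put $\Delta_1=\tau'-\tau_j$ and $\Delta_2=\tau_{j+1}-\tau'$. The increments of $v$ on the two parts are
$$k_1\Delta_1+O(\delta^2)\qquad\text{and}\qquad A\Delta_2+O(\delta^2).$$
Its total variation on $[\tau_j,\tau_{j+1}]$ is at least $k_1\Delta_1+V\Delta_2-O(\delta^2)$. Comparing with the increments of $\xi$, we find
$$(1+k_1)\Delta_1=\sigma\delta+O(\delta^2),\qquad(1+A)\Delta_2=(1-\sigma)\delta+O(\delta^2).$$
Hence $\Delta_1=\Theta\Delta+O(\delta^2)$, where $\Delta=\Delta_1+\Delta_2$. So the increment of $v$ over the period is $\tilde A\Delta+O(\delta^2)$, and its variation is at least $\tilde V\Delta-O(\delta^2)$.

Finally, sum over the periods. The two incomplete intervals contribute $O(\delta)$. We obtain (4) for $(\tilde A,\tilde V)$, with $\beta/2$ in place of $\beta$ and with tolerance $O(\delta)$. ∎

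### 4.2. Iterating the lamination

**Lemma 4.3.** *For every $\varepsilon>0$ there is a weight for which the solution of (OE) that vanishes at the left end of $I$ satisfies $|v|<\varepsilon$ on $I$ and $\int_I|v'|>\int_Jk-\varepsilon$.*

*Proof.* Choose a smooth $\alpha:\mathbb R\to[0,1)$ with compact support in $J$ such that
$$\alpha k\le\tfrac14,\qquad\int_{\{\alpha>0\}}k>\int_Jk-\tfrac\varepsilon2 .$$
The weight $(1-\alpha,1+\alpha)$ gives an attainable pair with $A=-\alpha k$ and $V=0$ on $I\times\{0\}$.

Put $\theta=2\alpha/(1+\alpha)$, so that $\theta-(1-\theta)\alpha=\alpha$. On $I\times\{0\}$, Lemma 4.2 with the plus sign changes $A=-\alpha k$ into $\alpha k$, and with the minus sign it changes it back. Each step multiplies $k-V$ by $1-\theta$.

Perform $2N$ such steps, followed by one step with the plus sign and the fraction $\alpha/(1+\alpha)$. The resulting attainable pair satisfies
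$$A(u,0)=0,\qquad V(u,0)\ge\big(1-(1-\theta)^{2N}\big)k .$$
Fix $N$ so large that $\int_IV(u,0)\,du>\int_Jk-\varepsilon/2$.

Now take a weight with a small tolerance $\eta$. Since $|A(u,v)|\le C|v|$, inequality (4) and Gronwall's lemma give $|v|\le\eta e^{C|I|}$ as long as $|v|\le\beta$. For small $\eta$, this bound therefore holds on all of $I$. The second inequality in (4) then gives $\int_I|v'|\ge\int_IV(u,0)\,du-O(\eta)$. ∎

**Proposition 4.4.** *Let $a$ and $\Gamma$ be as in Section 3, and let $\varepsilon>0$. There are a compact interval $H\subset(a(r_-,0),a(r_+,0))$, positive smooth functions $W_1,W_2$ equal to $1$ outside $H$, and a number $\eta>0$ with the following property. Every solution of (3) that starts within $\eta$ of $(r_+,0)$ has an initial arc which*

(i) *stays within $\varepsilon$ of $\Gamma$;*

(ii) *ends within $\varepsilon$ of $(r_-,0)$, at a point where $a_1,a_2<\min H$;*

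(iii) *has length greater than $\Lambda-\varepsilon$.*

*Proof.* Choose $J$ so that $\int_{I\setminus J}k$ is less than half of the tolerance in Proposition 3.1, and put $H=-\overline J$. Apply Lemma 4.3 with a sufficiently small error. The solution starting at $(r_+,0)$ then satisfies (i)–(iii) with strict inequalities, on a finite time interval. By continuous dependence on the initial state, nearby solutions do so too. ∎

## 5. The length of the trajectories

### 5.1. Determining an upper bound without Slater's condition

Assume (A2), and let $x^*\in D$ and $R>0$. By compactness there are constants with
$$0<\mu_i\le\|\nabla s_i\|\le L_i\quad\text{on }\{s_i\ge0\}\cap B(x^*,2R).$$
Put $\kappa=\max_iL_i/\mu_i$.

**Lemma 5.1.** *If $x,y\in B(x^*,R)$ and $s_i(x)\ge0$, then*
$$\langle\nabla s_i(x),x-y\rangle\ge s_i(x)/\kappa-\kappa\,s_i^+(y).$$

*Proof.* We drop the index $i$. Take $0<\mu'<\mu$, and let $y'$ minimize $s^+(\cdot)+\mu'\|\cdot-y\|$ over $B(x^*,R)$.

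Suppose that $s(y')>0$. Applying (1) to all points near $x^*$ gives $\langle\nabla s(y'),x^*-y'\rangle<0$. A small step from $y'$ along $-\nabla s(y')$ then stays in the ball and lowers the minimized function, which is a contradiction. Hence $s(y')\le0$, and comparison with $y$ gives $\|y-y'\|\le s^+(y)/\mu'$.

Let $\nu=\nabla s(x)/\|\nabla s(x)\|$ and $z=y'+(s(x)/L)\nu$. The function $s^+$ is $L$-Lipschitz on $B(x^*,2R)$. Thus $s(x)\le LR$, the point $z$ lies in that ball, and $s(z)\le s(x)$. By (1), $\langle\nu,z-x\rangle\le0$. Consequently
$$\langle\nu,x-y\rangle\ge s(x)/L-s^+(y)/\mu' .$$
Let $\mu'\to\mu$ and multiply by $\|\nabla s(x)\|\in[\mu,L]$. ∎

**Theorem 5.2.** *Assume (A1) and (A2), and let $x^*\in D$. Every penalty arc that starts in $B(x^*,R)$ has length at most*
$$4C_nR\sqrt{\kappa\ln(2\kappa^2)} .$$

*Proof.* By Lemma 2.4, the arc stays in $B(x^*,R)$. Multiplying Lemma 5.1 by $\lambda_i$ and summing, we get
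$$-\langle\dot x,x-y\rangle\ge S(x)/\kappa-\kappa S(y)\qquad\text{for all }y\in B(x^*,R).$$
Put $q=2\kappa^2$. It follows that
$$\frac d{dt}\|x-y\|^2\le-\frac{S(x)}\kappa\qquad\text{whenever }S(y)\le S(x)/q. \tag{7}$$

Let $t_j$ be the first time at which $S(x(t))=q^{-j}S(x(0))$, and let $x^j=x(t_j)$. If this level is never reached, put $t_j=T$ and $x^j=x^*$. In both cases (7) applies with $y=x^{j+2}$ for all $t<t_{j+1}$.

It follows that $\|x(t)-x^k\|$ is nonincreasing for $t<t_{k-1}$. Therefore the sequences $(x^{2j})$ and $(x^{2j+1})$ are self-contracted, and Theorem 2.2 gives
$$\sum_j\|x^j-x^{j+2}\|\le4C_nR .$$

By the Cauchy–Schwarz inequality, Lemma 2.4(i) and (7),
$$\Big(\int_{t_j}^{t_{j+1}}\|\dot x\|\,dt\Big)^2\le\int_{t_j}^{t_{j+1}}\frac{\|\dot x\|^2}{S(x)}\,dt\int_{t_j}^{t_{j+1}}S(x)\,dt\le(\ln q)\,\kappa\,\|x^j-x^{j+2}\|^2 .$$
Take square roots and sum over $j$. ∎

### 5.2. Determining the lower bounds

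**Theorem 5.3.** *Let $n,m\ge2$ and $R>\rho>0$. Consider all systems of $m$ constraints in $\mathbb R^n$ that satisfy (A1) and $B(0,\rho)\subset D$. The supremum of the lengths of their penalty arcs with $\|x(0)\|=R$ is*
$$\frac{R^2-\rho^2}{2\rho}.$$
*It is approached by smooth pseudoconvex constraints that satisfy (A2) and Slater's condition, with $D$ compact.*

*Proof.* The upper bound is the classical argument. Taking $y=-\rho\dot x/\|\dot x\|$ in Lemma 2.4(ii) gives
$$2\rho\|\dot x\|\le-\frac d{dt}\|x\|^2 .$$
Integrate, and use that $\|x\|>\rho$ outside $D$.

For the lower bound we may take $m=2$, since further constraints $\|x\|^2\le4R^2$ are never active. For $N>0$ let
$$a(x)=\int_0^{\pi/2}e^{N\phi}\,\zeta(x_1\cos\phi+x_2\sin\phi-\rho)\,d\phi+\zeta(\|x\|^2-4R^2).$$
This function is smooth, convex, nonnegative and coercive, and it vanishes on $B(0,\rho)$. On $B(0,2R)$ it depends only on $(x_1,x_2)$, so we may work in that plane.

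For $\rho<r\le R$ put $\phi_r=\arccos(\rho/r)$. Then
$$\nabla a(r,0)=\int_0^{\phi_r}e^{N\phi}\,\zeta'(r\cos\phi-\rho)\,(\cos\phi,\sin\phi)\,d\phi ,$$
and both components are positive. The factor $\zeta'$ is positive on $[0,\phi_r)$. As $N\to\infty$, the normalized density therefore concentrates at $\phi_r$, and
$$\frac{\|\nabla a(r,0)\|}{\partial_1a(r,0)}\longrightarrow\frac1{\cos\phi_r}=\frac r\rho .$$

Given $\varepsilon>0$, take $r_+=R$, then $r_->\rho$ close to $\rho$, and then $N$ large. By Fatou's lemma,
$$\Lambda>\frac{R^2-\rho^2}{2\rho}-\varepsilon .$$
Put $c=a(r_-,0)/2>0$. Apply Proposition 4.4 with an error at most $\varepsilon$, small enough that $a_1,a_2>c$ along the resulting arc. Define
$$s_i(x)=\int_c^{a_i(x)}W_i(\xi)\,d\xi,\qquad i=1,2.$$

These constraints are smooth, pseudoconvex and negative on $B(0,\rho)$, and $D$ is compact. They satisfy (A2) because $a_i$ is convex and $c>\min a_i$. Along the arc from $(R,0)$ both are violated, so (2) coincides with (3). The length of this arc exceeds $(R^2-\rho^2)/(2\rho)-2\varepsilon$. ∎

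Letting $\rho\to0$ shows that the factor depending on $\kappa$ in Theorem 5.2 cannot be replaced by a constant. The last theorem shows that (A2) cannot be omitted.

**Theorem 5.4.** *Let $a_1(x)=\|x\|^2+2x_2$ and $a_2(x)=\|x\|^2-2x_2$ on $\mathbb R^2$. There are smooth functions $g_1,g_2$, with $g_i=0$ on $(-\infty,0]$ and $g_i'>0$ on $(0,\infty)$, such that the following holds. The constraints $s_i=g_i\circ a_i$ are pseudoconvex and $D=\{0\}$. For all initial states in a nonempty open set, the trajectory stays outside $D$, converges to $0$, and has infinite length.*

*Proof.* For any such $g_i$, the set $\{s_i\le0\}$ is a unit disc, and the two discs touch at $0$. Inside its disc $s_i$ is minimal. Outside it, $\nabla s_i$ is a positive multiple of $\nabla a_i$. Hence $s_i$ is pseudoconvex.

We alternate long stages with passages that bring the trajectories back towards the axis.

*Step 1: the long stages.* For $j\ge1$ put
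$$r_j=4^{-j},\qquad\Gamma_j=[r_j/2,r_j]\times\{0\},\qquad U_j=[r_j^2/5,\,2r_j^2].$$
On the axis $a_1=a_2=r^2$. For $\Gamma_j$ we have
$$\Lambda=\int_{r_j/2}^{r_j}\frac{\sqrt{1+r^2}}r\,dr>\ln2 .$$
Choose $\varepsilon_j<\ln2-\frac12$ so small that $x_1>0$, $\|x\|<1$ and $a_1,a_2\in U_j$ at all points within $\varepsilon_j$ of $\Gamma_j$. Proposition 4.4 supplies $H_j\subset(r_j^2/4,r_j^2)$, functions $W_1^j,W_2^j$ and a radius $\eta_j$. Decrease $\eta_j$ so that
$$r_j^2-2\eta_j>\max H_j. \tag{8}$$

*Step 2: the passages.* Let $\alpha_j=r_j^2/8$. Choose a smooth nondecreasing function $\chi_j$ that vanishes exactly on $(-\infty,\alpha_j]$ and equals $1$ on $[r_j^2/5,\infty)$.

Consider (3) with $W_1=W_2=\chi_j+\delta$, where $\delta\ge0$, and with initial states in $E_j=B((r_j/2,0),\varepsilon_j)$. Writing $\omega_i=\chi_j(a_i)+\delta$, we have
$$\dot x_1=-2x_1(\omega_1+\omega_2),\qquad\dot x_2=-2x_2(\omega_1+\omega_2)-2(\omega_1-\omega_2). \tag{9}$$
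Since $a_1-a_2=4x_2$, the quantities $x_1$, $|x_2|$ and $\max\{a_1,a_2\}$ are nonincreasing.

First let $\delta=0$. We have $\langle\nabla a_1,\nabla a_2\rangle=4(\|x\|^2-1)<0$. Hence, while $a_i>\alpha_j$,
$$\dot a_i\ge-\chi_j(a_i)\|\nabla a_i\|^2\ge-C(a_i-\alpha_j).$$
Thus $a_i>\alpha_j$ for all time, and $x_1^2\ge\min\{a_1,a_2\}>\alpha_j$. The solution has monotone coordinates, so it converges to an equilibrium with $x_1>0$. There $\omega_1=\omega_2=0$, which forces $a_1=a_2=\alpha_j$ and $x_2=0$.

By Dini's theorem there is a time $T_j$ such that $|x_2(T_j)|<\eta_{j+1}$ for all initial states in $E_j$. By continuous dependence there is $\delta_j>0$ such that, for $0<\delta\le\delta_j$, this inequality persists and $a_1,a_2>\alpha_j$ on $[0,T_j]$.

For such $\delta$ we have $x_1(T_j)>r_{j+1}$, and $x_1$ continues to decrease to $0$. We stop the solution when $x_1=r_{j+1}$. It is then within $\eta_{j+1}$ of $(r_{j+1},0)$. By (8) and $\alpha_j=2r_{j+1}^2$, both $a_1$ and $a_2$ exceed $\max H_{j+1}$ throughout the passage.

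*Step 3: assembling the constraints.* For positive numbers $c_j$, put $d_j=\sum_{l\ge j}c_l$ and
$$W_i=\sum_jc_j\chi_j+\sum_jd_j\,(W_i^j-1),\qquad g_i(\xi)=\int_0^\xi W_i .$$
Choose the $c_j$ successively with $c_{j+1}\le\frac12\min\{1,\delta_j\}c_j$. Then $d_j\le2c_j$ and $d_{j+1}/c_j\le\delta_j$. Take them also so small that the $j$th terms of both series have $C^j$ norm at most $2^{-j}$.

The function $W_i$ is then smooth, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Moreover,
$$W_i=d_jW_i^j\ \text{ on }U_j,\qquad W_i=c_j\Big(\chi_j+\frac{d_{j+1}}{c_j}\Big)\ \text{ on }(\max H_{j+1},\min H_j).$$
A common constant factor changes only the time scale.

A trajectory that starts within $\eta_j$ of $(r_j,0)$ therefore follows an arc of Step 1. This arc has length greater than $1/2$ and ends in $E_j$ with $a_1,a_2<\min H_j$. The trajectory then follows a passage of Step 2, along which $a_1,a_2\in(\max H_{j+1},\min H_j)$, and arrives within $\eta_{j+1}$ of $(r_{j+1},0)$.

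By induction, every trajectory that starts within $\eta_1$ of $(r_1,0)$ passes through all stages. Both constraints remain violated, and the length is infinite. Since $\|x\|$ is nonincreasing and $r_j,\eta_j\to0$, the trajectory converges to $0$. ∎

## 6. Examples

**Example 6.1.** Both constructions occur as subproblems of (BP). Let $X\subset\mathbb R^2$ be a large square and let $h$ be linear. Impose $0\le y\le(2,2)$ and start at $y=(1,1)$. These constraints are strictly satisfied along our arcs, and $y$ does not move.

For Theorem 5.3, take $f=(s_1,s_2)$ and $z=0$. Replacing $f$ by the convex pair $(a_1-c,a_2-c)$ changes neither $X_{WE}$ nor the feasible set of (MP(0)). It does turn the penalty arc from $(R,0)$ into a straight segment shorter than $R-\rho$. Using pseudoconvex objectives in place of equivalent convex ones can thus lengthen the path by any factor below $(R+\rho)/(2\rho)$.

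For Theorem 5.4, take $f=(s_1,x_1)$ and add the upper-level constraint $s_2\le0$. The algorithm of [15] first solves (MP($z$)) with $z_1=\min_Xf_1=0$ and $z_2\ge\max_Xf_2$. For this subproblem, an open set of infeasible initial states gives trajectories of infinite length.

**Example 6.2.** The algorithm of [15] may also meet infeasible subproblems. Then a bounded trajectory need not converge, even under (A2). The following example in $\mathbb R^3$ is in the spirit of the nonconvergent gradient flow in [13].

For $\tau<0$ put
$$e(\tau)=\big(\cos\tfrac1\tau,\sin\tfrac1\tau\big),\qquad\gamma(\tau)=(e(\tau),\tau),\qquad\mu(\tau)=\exp(1/\tau),$$
$$p=\frac{\mu e'}{1+\mu},\qquad P(\tau)=\int_\tau^0\mu\|\gamma'\|^2 .$$
Extend $p$ and $P$ by zero to $\tau\ge0$. They are smooth and flat at $0$. After multiplying them by a cutoff equal to $1$ near $0$, we may assume that their supports and their $C^1$ norms are as small as we wish.

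Write $x=(\bar x,x_3)$. Let $\chi(\bar x)$ be a smooth cutoff equal to $1$ for $\|\bar x\|\le3$ and to $0$ for $\|\bar x\|\ge4$. The equation
$$\tau=x_3+\chi(\bar x)\langle p(\tau),\bar x\rangle-\zeta(\|\bar x\|^2-4)$$
defines a smooth function $\tau(x)$ with $\partial_3\tau>0$. For fixed $\tau$ its right side is concave in $x$, because $p$ is small and $\zeta(\|\bar x\|^2-4)$ has positive definite Hessian on $3\le\|\bar x\|\le4$. So the superlevel sets of $\tau(x)$ are convex. Consequently
$$s_1=2+x_3,\qquad s_2=2-\tau(x)+P(\tau(x))$$
are quasiconvex without critical points, and hence pseudoconvex. They are inconsistent, since $s_2\le0$ forces $x_3\ge2$.

For small $\tau<0$ we have $\tau(\gamma(\tau))=\tau$, because $p\perp e$. At $\gamma(\tau)$, the gradient $\nabla s_2$ is parallel to $\nu=(\mu e',1+\mu)$, and
$$\langle\nabla s_2,\gamma'\rangle=-1-\mu\|\gamma'\|^2=-\langle\nu,\gamma'\rangle .$$
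Thus $\nabla s_2=-\nu$ and $-\nabla s_1-\nabla s_2=\mu\gamma'$. Both constraints are violated there, so $\gamma$ is a penalty arc when traversed with $\dot\tau=\mu(\tau)$. Its set of limit points is a whole circle.

## 7. Conclusion

The network used in [15] loses the length bound of the convex case when it is started outside the feasible set. With an interior ball, and at least two variables and two quasiconvex constraints, its worst-case path length is exactly $(R^2-\rho^2)/(2\rho)$. Without such a ball, consistency and (A2) guarantee finite length, and neither hypothesis can be omitted.

These results concern the path to feasibility and say nothing about the number of branch-and-bound iterations. By Theorem 5.2, long paths in fixed dimension require gradients whose sizes vary widely. The optimal dependence on the ratio $\kappa$ is left open.
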